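# Randomized Offers Sustain Ridesharing Collusion at Every Positive Discount Factor When Waiting Costs Are Low

Claude

*Autonomous unpublished manuscript*

## Abstract

Koirala and Laine model ridesharing as a mathematical program network and argue that competing platforms can both profit only by colluding. We ask how patient the platforms must be for this to happen, in the repeated version of their model with $n\ge2$ platforms and a public random signal. With deterministic offers, profit is possible if and only if the discount factor is at least $1-1/n$. Our main result is that this barrier can vanish once platforms randomize. If the transit fare exceeds the driving cost by more than four times the wait cost multiplier, any number of platforms can profit at every positive discount factor, although every mixed equilibrium of the one-shot game yields zero profit. The profit we guarantee is very small for impatient platforms. For two platforms in any viable market, however, any fraction below one of the monopoly profit can be sustained at some discount factor below $1/2$.

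## 1 Introduction

A ridesharing platform charges passengers a fare and pays drivers a wage. When both groups can switch platforms freely, competition should eliminate the gap between the two. Koirala and Laine (2024a) study why it does not. In their model the platforms move first, the drivers second and the passengers last. They conclude that a profitable duopoly requires collusion, most naturally on a wage that only covers the cost of driving.

Their cartel is enforced by the threat of a price war, but they do not ask how much the platforms must value the future. The natural way to strengthen their conclusion is to show that sufficiently impatient platforms must compete. We show that this is true for deterministic offers and false in general.

Let $r_0$ be the transit fare, $g<r_0$ the driving cost, $\lambda$ the wait cost multiplier and $\delta$ the discount factor. Platforms observe past offers and a public random signal. Our contributions are as follows.

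1. If $r_0-g>4\lambda$, then for every $n\ge2$ and every $\delta\in(0,1)$ there is an equilibrium in which all platforms profit (Theorem 3).
2. This range of $\delta$ is exact. If $r_0-g\ge4\lambda$, no mixed equilibrium of the one-shot game is profitable (Theorem 1).
3. Randomized offers are essential. In every market, deterministic offers sustain profit if and only if $\delta\ge1-1/n$, even if they differ across platforms and periods (Theorem 2).
4. Randomization also matters for large profits. In every market, two platforms can sustain any fraction below one of the monopoly profit at some $\delta<1/2$ (Theorem 4).

Section 2 reviews related work and Section 3 states the model. Section 4 contains the proofs, and Section 5 concludes.

## 2 Literature Review

### 2.1 Ridesharing Duopoly

Bryan and Gans (2019) and Bai and Tang (2022) obtain zero profit in static models where both sides multi-home. Koirala and Laine (2024a) reach a similar conclusion using the networks of Laine (2024), and they propose two modes of collusion. Koirala and Laine (2024b) observe collusion between learning agents in simulations of an extended model. Neither of these two papers derives a discount threshold.

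### 2.2 Collusion in Platform Economy

Trigger strategies go back to Friedman (1971), and $1-1/n$ is the textbook threshold for Bertrand competition (Tirole, 1988). Lefouili and Pinho (2020) and Peitz and Samkharadze (2022) study collusion under cross-side externalities. Bernheim and Madsen (2017) show that randomized prices can help an impatient cartel whose members have different costs. Our platforms are identical. We know of no earlier result for a ridesharing model in which one-shot profit is impossible but the critical discount factor is zero.

### 2.3 Randomized Prices

One-shot Bertrand games can have profitable mixed equilibria when revenue is unbounded (Baye and Morgan, 1999; Kaplan and Wettstein, 2000). Otherwise the highest price needs some support, such as captive buyers (Varian, 1980) or absent rivals (Sharkey and Sibley, 1993; Janssen and Rasmusen, 2002). Our market has bounded revenue and neither kind of support. Instead the drivers can combine offers, much as the consumers of Anderson and Neven (1989) combine products.

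We borrow three ideas. Our auxiliary game has an option to stay out, as in Sharkey and Sibley. We exploit the gap between the mean of a heavy-tailed distribution and its best posted-price revenue, familiar from Hart and Nisan (2017). We use continuation payoffs to make randomizing players indifferent, as in Fudenberg and Maskin (1986).

## 3 Model

We use the model of Koirala and Laine (2024a) with $n\ge2$ platforms. The platforms simultaneously post fares $r_i\ge0$ and commissions $c_i\ge0$. The drivers then choose availabilities $a_i$. Finally the passengers choose platform shares $p_i$ and a transit share $p_0$. All players optimize globally.

### 3.1 Passenger's Problem

The passengers minimize
$$p_0(r_0+\lambda p_0)+\sum_{i=1}^n p_i\left(r_i+\lambda\frac{p_i}{a_i}\right)$$
over nonnegative shares summing to one, with $p_i=0$ when $a_i=0$. We call $p=(p_1,\dots,p_n)$ the *ride vector* and $Q=\sum_{i\ge1}p_i$ its *total*.

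### 3.2 Driver's Problem

The drivers maximize their income $\sum_i p_i(c_i-g)$ over $a\in[0,1]^n$, subject to the *matching constraint* $\sum_i a_i\le Q$. Ties are broken by any fixed measurable rule that treats the platforms symmetrically. In particular, identical offers receive equal shares.

### 3.3 Platform's Problem

Platform $i$ earns $p_i(r_i-c_i)$. We measure money in units of $2\lambda>0$ and write
$$m=\frac{r_0-g}{2\lambda}>0,\qquad y_i=\frac{r_0-r_i}{2\lambda},\qquad w_i=\frac{c_i-g}{2\lambda},\qquad \mu_i=m-y_i-w_i.$$
An *offer* $z=(y,w)$ consists of a *discount* $y$ and a *wage* $w$, either of which may be negative. Its *margin* is $\mu$. We write $V$ for the drivers' optimal income and $\Pi=\sum_i p_i\mu_i$ for the total profit. We also put
$$y^\circ=\min(m/2,1),\qquad M=y^\circ(m-y^\circ)=\max_{0\le Q\le1}Q(m-Q).$$
By Lemma 2 below, $M$ is the monopoly profit. The condition $r_0-g>4\lambda$ reads $m>2$. For $m\ge2$,
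$$M=m-1,\qquad M-Q(m-Q)=(m-2)(1-Q)+(1-Q)^2.\tag{1}$$

### 3.4 Repeated Play

The game is repeated forever. Each platform maximizes $(1-\delta)$ times its expected discounted profit, while drivers and passengers optimize period by period. Past offers are observed, and each period begins with an independent, uniformly distributed public signal.

An *equilibrium* of this game is a subgame perfect equilibrium. It is *deterministic* if each offer is a function of the public history, including the signals.

## 4 Equilibrium Analysis

### 4.1 Passenger's Rational Choice

For a ride vector with total $Q$, put $u_i=1+y_i-Q$. Sums involving $u_i$ run over the offers that carry rides.

**Lemma 1.** *The drivers can induce $p\ge0$ if and only if $Q\le1$, $u_i>0$ whenever $p_i>0$, and*
$$\sum_i p_i/u_i\le Q.\tag{2}$$

*Proof.* The passengers' problem is strictly convex. Writing its multiplier as $r_0+2\lambda(1-\zeta)$, the optimality conditions are $p_0=(1-\zeta)^+$ and $p_i=a_i(1+y_i-\zeta)^+$. Hence $Q\le\zeta$ and $p_i\le a_iu_i^+$, so the matching constraint gives (2). Conversely, $a_i=p_i/u_i$ and $\zeta=Q$ satisfy these conditions. ∎

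We call such vectors *feasible*. Offers with $y\le-1$ never carry rides.

### 4.2 Driver's Rational Choice

**Lemma 2.**

*(a) An offer with $y>0$, served alone, can carry any number of rides up to $\min(y,1)$.*

*(b) Every feasible vector satisfies $\sum_i p_iy_i\ge Q^2$, and hence*
$$\sum_i p_iw_i+\sum_i p_i\mu_i=\sum_i p_i(m-y_i)\le Q(m-Q)\le M.\tag{3}$$

*(c) The feasible vectors with a given total $Q>0$ form a polytope. Each vertex uses either one offer with $y\ge Q$, or two offers with $y_2<Q<y_1$ and equality in (2).*

*(d) Equality holds in (2) exactly when $p_i=Q\alpha_iu_i$ for a probability vector $\alpha$ with $\sum_i\alpha_iy_i=Q$. We call $\alpha$ the split of the drivers.*

*(e) If $T=Q^{-1}\sum_i p_i/u_i$ and $d\ge0$, then $Q^{-1}\sum_i p_i/(u_i+d)\le T/(1+dT)$.*

*Proof.* Parts (a) and (d) follow by substitution. For (b), Cauchy–Schwarz and (2) give $\sum p_iu_i\ge Q$. The set in (c) is a simplex cut by one half-space. Part (e) is Jensen's inequality for the concave map $t\mapsto t/(1+dt)$. ∎

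**Remark 1.** Theorem 1 of Koirala and Laine (2024a) says that drivers prefer a single platform, but it holds their total availability fixed. Under the matching constraint they may strictly prefer to split. Take $0<y_2<y_1\le1$ and $y_1w_1=y_2w_2=I>0$. Either offer alone pays $I$, while every interior split pays
$$I\Big[Q+(1-Q)\Big(\sum\alpha_iy_i\Big)\Big(\sum\alpha_i/y_i\Big)\Big]>I.$$
The game therefore does not reduce to ordinary Bertrand competition.

The next lemma bounds the cost of repairing a violation of (2). Put $K=4(m+1)^2$. An offer with positive margin and $y>-1$ has wage below $m+1$.

**Lemma 3.** *Suppose all margins are positive. Let $p\ge0$ have $Q\le1$, income $I\ge1/4$, $u_i>0$ on its support, and $\sum p_i/u_i\le Q+e$ with $e\ge0$. Then $V\ge I-Ke$.*

*Proof.* We have $Q\ge1/(4(m+1))$. Put $d=e/Q$ and scale $p$ down to total $(Q-d)^+$. If the result is nonzero, every $u_i$ has risen by $d$, and Lemma 2(e) with $T\le1+d$ shows that it is feasible. The income lost is at most $(m+1)d\le Ke$. ∎

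### 4.3 Platform's Rational Choice

Suppose every platform posts $(y^\circ,m-y^\circ)$. After any unilateral deviation the drivers can still earn $M$, so by (3) the deviator cannot profit. We call this zero-profit Nash equilibrium the *competitive profile*.

#### 4.3.1 Perfect Competition

**Theorem 1.** *If $m\ge2$, every mixed Nash equilibrium of the one-shot game gives every platform zero profit.*

*Proof.* Let $v_i\ge0$ be the equilibrium profits, and suppose one is positive. Offers with negative margin almost surely carry no rides. By (3), there is $\epsilon>0$ such that $V<M-\epsilon$ with positive probability. Any platform can then attract rides with $(1,M-\epsilon)$. So all $v_i$ are positive, and almost every offer played has a positive margin and carries rides with positive probability.

Let $R_i=p_i(m-y_i)$. Put $\theta_i=w_i/(m-y_i)\in(0,1)$ if $w_i>0$, and $\theta_i=0$ otherwise. In both cases $w_i<\theta(m-y_i)$ for all $\theta\in(\theta_i,1)$.

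If $\theta<1$ exceeds every rival's $\theta_j$, the offer $(1,\theta M)$ takes the whole market, because by (3) any vector using a rival pays less than $\theta M$. Taking limits from above,
$$v_i\ge(1-\theta)M\,\Pr\Big[\max_{j\ne i}\theta_j\le\theta\Big]\qquad(0\le\theta<1).\tag{4}$$
An offer with $\theta_i>0$ earns $(1-\theta_i)R_i$. Apply (4) at $\theta=\theta_i$, divide by $1-\theta_i$, average and sum over $i$:
$$\mathbb E\sum_{i:\theta_i>0}R_i\ \ge\ M\,\mathbb E\,\#\{i:\theta_i=\max_j\theta_j>0\}.\tag{5}$$

On the other hand, let a set $J$ of platforms carry $P>0$ rides. Cauchy–Schwarz and (2) give $\sum_Jp_iu_i\ge P^2/Q$. Hence
$$\sum_JR_i\le P(m+1-Q-P/Q)\le P(m+1-2\sqrt P)\le M,$$
where the last step uses $m\ge2$. Equality throughout forces $P=1$ and $y_i=1$ for every offer that carries rides.

Comparing with (5), the following holds almost surely whenever $\max_j\theta_j>0$. The maximizer is unique, and every offer carrying rides has positive wage and discount 1. Among such offers the drivers use only the highest wage. Since almost every offer is sometimes used, all positive-wage offers have discount 1. So a platform earns nothing unless its $\theta_i$ is maximal.

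It follows that all the $\theta_i$ have the same essential infimum $\theta_*$. Considering offers near $\theta_*$ gives $0<v_i\le M\Pr[\max_{j\ne i}\theta_j=\theta_*]$. Every platform thus has an atom at $\theta_*$, and uniqueness of positive maximizers forces $\theta_*=0$.

Let $q>0$ be the probability that all $\theta_i$ vanish. Offers with $\theta_i=0$ earn only on that event, so $\sum_i\Pr[\theta_i=0]\,v_i\le Mq$. By (4) with $\theta=0$, each of the $n\ge2$ terms is at least $Mq$. This is a contradiction. ∎

#### 4.3.2 Deterministic Collusion

By Remark 1, a cartel might try to protect itself with a menu of different offers, including unused ones that drivers would combine with a deviator's. The next lemma shows that no menu does this.

**Lemma 4.** *For every $m>0$, every profile of offers and every $\epsilon>0$, each platform has a deviation that earns at least $\Pi-\epsilon$.*

*Proof.* Assume $\Pi>0$. Replace the drivers' choice by an optimal vertex with the same total $Q$ and at least the same total profit. Put $\bar w=V/Q\ge0$.

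We add to the menu a new offer $z_*=(y_*,\bar w)$ with $Q\le y_*\le1$ and margin at least $\Pi/Q$. It suffices to establish the following property, which survives the removal of the deviator's old offer:

> (∗) Every feasible vector paying at least as much as serving $z_*$ alone gives $z_*$ at least $Q$ rides.

In the first two cases we take $y_*=Q$, whose margin is large enough by (3), and show that adding $z_*$ does not increase $V$. Raising its wage by $\epsilon$ then yields (∗), since a vector giving it $p_*$ rides pays at most $V+\epsilon p_*$, whereas serving it alone pays $V+\epsilon Q$.

**Case I: all offers used have the same wage.** One of them has discount at least $Q$. Rides on $z_*$ can be moved to it at no loss.

**Case II: $Q=1$.** Rides on $z_*$ can be moved to the old offers in their original proportions. This preserves income, and it is feasible by Lemma 2(e).

**Case III: $Q<1$ and two different wages are used.** Write $y_1=Q+x$ and $y_2=Q-b$, with $x>0$ and $0<b<1$. Optimality forces $w_2>w_1$. Put $\kappa=(w_2-w_1)/(x+b)$ and $R=1+x-b$. Splitting the drivers between these two offers to obtain total $q$ pays
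$$f(q)=q\big[w_1+\kappa(y_1-q)(1+y_2-q)\big].$$
We have $f\le V$ on $[y_2^+,\min(y_1,1)]$. This includes the points where $1+y_2-q\le0$, since there $f(q)\le qw_1$. As $f(Q)=V$, we get $f'(Q)=0$. This condition and the sum of the roots of the cubic give
$$\bar w=\kappa QR>0,\qquad f(q)-V=\kappa(q-Q)^2(q-R).$$
Hence $R\ge\min(y_1,1)$.

The average discount per ride is $Q+xb$. Put $e=\min(xb,1-Q)$ and $y_*=Q+e$. Then $z_*$ has margin at least $\Pi/Q$, and $y_*\le\min(y_1,1)\le R$. Serving $z_*$ alone pays $y_*\bar w=V+e\bar w$. Now consider any feasible vector, with total $q$ and $p_*$ rides on $z_*$.

*Suppose $q\le y_*$.* Move the drivers of $z_*$ to offers 1 and 2 in the ratio $(b+e):(x-e)$. This preserves their total number of rides. Since $1+y_*-q\ge1$, the fraction of these rides on offer 2 is
$$\frac{x-e}{x+b}\left(1-\frac{b+e}{1+y_*-q}\right)\ge\frac{(x-e)(1-b-e)}{x+b}.$$
If the left side is not positive, move all the rides to offer 1 instead. Either way their average wage is at least
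$$w_1+\kappa(x-e)(1-b-e)\ge\bar w-\kappa eR=\bar w-e\bar w/Q.$$
The vector therefore paid at most $V+p_*e\bar w/Q$, which gives (∗) in this range.

*Suppose $q>y_*$.* Then $y_*<1$, so $e=xb$. Put $k=\kappa(1+x)(1-b)=\kappa(R-e)$. Since $R\ge Q+e$, we have $ky_*\ge\bar w$. Offers 1 and 2 satisfy
$$w_j\le\bar w-k\,\frac{y_j-Q}{1+y_j-Q}\tag{6}$$
with equality. Every old offer with $y_j>Q$ satisfies (6) as well. Otherwise the drivers could improve their original choice by moving a few rides to $j$ and rebalancing offers 1 and 2, keeping total rides and total drivers fixed.

A vertex with total $q$ that uses $z_*$ pairs it with an offer $j$ that has $y_j>q$. As $q(1+y_j-q)>y_*(1+y_j-y_*)$,
$$p_j=\frac{q(q-y_*)(1+y_j-q)}{y_j-y_*}>(q-y_*)\,y_*\,\frac{1+y_j-Q}{y_j-Q}.$$
By (6), this vertex pays less than $q\bar w-(q-y_*)ky_*\le y_*\bar w$. Vertices without $z_*$ pay at most $V<y_*\bar w$. So no vector with total $q$ pays as much as $z_*$ alone, and (∗) follows. ∎

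**Theorem 2.** *For every $m>0$ and $n\ge2$, a deterministic equilibrium with positive total profit exists if and only if $\delta\ge1-1/n$.*

*Proof.* Let $W\le M$ be the supremum of total payoffs over deterministic equilibria. Fix one, condition on the first signal, and let $U$ be its total payoff and $\Pi$ its first-period total profit.

Each platform can deviate as in Lemma 4 and post zero margins afterwards, so $U\ge n(1-\delta)\Pi$. Hence $U\le(1-\delta)\Pi+\delta W\le U/n+\delta W$. Taking suprema gives $(1-1/n)W\le\delta W$, which proves necessity.

Conversely, let all platforms post $(y^\circ,w)$ with $0<w<m-y^\circ$, and revert forever to the competitive profile after a deviation. Each earns $(M-y^\circ w)/n$ per period. By (3), a deviation earns at most $M-y^\circ w$ once. ∎

#### 4.3.3 Randomized Collusion

We now prove the main result.

**Theorem 3.** *Let $m>2$ and $n\ge2$. For every $\delta\in(0,1)$ there is a symmetric equilibrium in which each platform's payoff is at least $\exp(-C\delta^{-3(n-1)})$, where $C$ depends only on $m$ and $n$.*

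The idea is as follows. The efficient discount is $y=1$. We require offers to miss it by a small fraction of their margin, which costs a platform very little. We also pay a tiny subsidy for staying out, which forces equilibrium payoffs to be positive.

In ordinary Bertrand competition, margins would then spread over all scales, and the whole distribution would depend on the subsidy. Here drivers can cancel a fare error by pairing it with an opposite one. A fixed offer with a large error thus earns in proportion to its rivals' errors at every scale at once. In equilibrium some scale must therefore be almost empty. Cutting the distribution there removes the subsidy and barely changes incentives.

Fix $m>2$ and $\eta\in(0,1/10)$, and put $\varepsilon=\eta^2/(16K)$.

**Definition 1.** An offer is *admissible* if $\mu>0$ and either $\mu\ge1/3$ or $|1-y|\ge\varepsilon\mu$. If $\mu\ge1/3$, it has *high-margin* type and size $\|z\|=1$. Otherwise it has *low-fare* type ($y>1$) or *high-fare* type ($y<1$), and size $\|z\|=\min(|1-y|,1)$.

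An admissible offer of size $s<1$, served alone, pays at least $M-Ms-\mu$, and $\mu\le s/\varepsilon$. By (3), any profile of admissible offers therefore satisfies
$$p_i\mu_i\le M-V\le\frac m\varepsilon\min_j\|z_j\|\qquad\text{for all }i.\tag{7}$$

We first show that finitely many admissible offers are almost as good as all offers.

**Lemma 5.** *For every $v_0>0$ there is a finite set $Z$ of admissible offers with the following property. Every offer $z$ with $y>-1$ and $\mu\ge v_0$ has a substitute in $Z$ which, against any rival offers with positive margins, earns at least $1-3\eta$ times the profit of $z$, minus $\eta v_0$.*

*Proof.* Compare $z=(y,w)$ with $z'=(y+t,w+\Delta)$, where $t\ge0$, $\Delta>0$ and both margins are positive. Let $p,p'$ be their rides and $V,V'$ the drivers' optimal incomes. Raising a discount enlarges the feasible set, so
$$V'\ge V+\Delta p.\tag{8}$$

*Step 1.* If $\mu\ge1/2$ or $|1-y|\ge2\varepsilon\mu$, leave $z$ unchanged. Otherwise take $t=4\varepsilon\mu$ and $\Delta=\eta\mu$. In this case $y\ge7/8$ and $w\ge3/8$, so $V'\ge21/64$.

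Evaluate the drivers' choice under $z'$ at the old offer $z$. Its income is $V'-\Delta p'\ge1/4$. It violates (2) by at most $4tp'$, because $1+y-Q\ge1/2$. Lemma 3 gives $V\ge V'-(\Delta+4Kt)p'$. Since $4Kt=\eta\Delta$, inequality (8) yields $p'\ge p/(1+\eta)$.

The new margin satisfies $\mu'\ge(1-2\eta)\mu$, so $z'$ earns at least $1-3\eta$ times as much as $z$. Its discount is at least $1+2\varepsilon\mu'$.

*Step 2.* The offers obtained so far lie in a bounded set. They have $\mu\ge v_0/2$, and either $\mu\ge1/2$ or $|1-y|\ge2\varepsilon\mu$. Round each to the lattice $h^2\mathbb Z\times h\mathbb Z$, using $0\le t\le h^2$ and $h\le\Delta\le2h$.

Take the drivers' choice under the rounded offer and scale it down so that its total falls by $t$, or to zero. The result is feasible for the unrounded offer. Thus $V\ge V'-\Delta p'-(m+1)t$, and (8) gives $p'\ge p-(m+1)h$. The margin falls by at most $3h$. For small $h$, the finitely many rounded offers are admissible and lose at most $\eta v_0$ in profit. ∎

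Next we find two fixed offers that profit from the rivals' fare errors. Put
$$\rho=\frac{\min(1,m-2)}{8M},\qquad z_H=\Big(\frac12,\ M+\frac14\Big),\qquad z_L=\Big(1+\rho,\ \frac{M+\rho^2}{1+\rho}\Big).$$
Their margins are $1/4$ and $\rho(m-2-2\rho)/(1+\rho)>0$. Both are admissible.

**Lemma 6.** *There is $C_0$, depending only on $m$, with the following property. Suppose all rival offers are admissible, have the same type and have size at least $s$. If the type is low-fare, $z_H$ earns at least $s/C_0$. Otherwise $z_L$ does.*

*Proof.* Let $V_-$ be the drivers' optimal income from the rivals alone. We first show that adding the indicated offer gives
$$V\ge V_-+2\rho^2s.\tag{9}$$

**Case I: low-fare rivals.** Their wages are below $M$, and $V_-=\max(0,\max_jw_j)$. If $V_-=0$, serving $z_H$ alone proves (9). Otherwise take $Q=1$, put $s/(1+2s)$ rides on $z_H$, and put the rest on the best-paying rival. This is feasible and gains at least $s/12\ge2\rho^2s$.

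**Case II: another type, with $V_-\le M-2\rho M$.** Serving $z_L$ alone pays at least $M-\rho M$, which proves (9). High-margin rivals always fall in this case, since (1) and (3) give $V_-\le M-(1-Q)^2-Q/3\le M-1/4$.

**Case III: high-fare rivals, with $V_->M-2\rho M$.** Let an optimal vector for the rivals alone have total $1-b$. By Lemma 2(b) and (1), $0<b<1/4$. Equality holds in (2), since otherwise the vector could be scaled up. Let $\alpha$ be its split, and put
$$N=\sum\alpha_jy_j^+w_j\le M,\qquad b'=1-\sum\alpha_jy_j^+.$$
The offers used have $-1<y_j\le1-s$, so $\max(s,b/2)\le b'\le b$. Those with $y_j<0$ have $w_j\ge0$, since dropping their rides preserves feasibility. Positive margins give $\sum\alpha_jw_j\le M+b$. Therefore
$$V_-=(1-b)\sum\alpha_jw_j(y_j+b)\le(1-b)\big(N+b(M+b)\big)\le N+b(M-N).$$

Now put $\rho\alpha_jy_j^+/(\rho+b')$ rides on each rival $j$ and $(1+\rho)b'/(\rho+b')$ rides on $z_L$. This vector has total 1 and is feasible. It pays
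$$N+\omega(M-N+\rho^2),\qquad\text{where }\omega=\frac{b'}{\rho+b'}\ge2b'\ge\max(b,2s).$$
This proves (9).

It remains to convert the drivers' gain into rides. Let the added offer carry $x$ rides. Serving it alone shows $V\ge1/2$. If $x\ge1/(4(m+1))$, we are done. Otherwise, deleting these rides leaves income at least $V-(m+1)x\ge1/4$ and violates (2) by at most $x$. Lemma 3 gives $V_-\ge V-(m+1+K)x$. With (9), we obtain $x\ge2\rho^2s/(m+1+K)$. ∎

Write $\pi(z,G)$ for the expected profit of $z$ when the rivals draw their offers independently from $G$.

**Lemma 7.** *There is a finitely supported distribution $G$ such that $B=\sup_z\pi(z,G)$ satisfies*
$$B\ge\exp(-C_2\eta^{-3(n-1)})\qquad\text{and}\qquad\pi(z,G)\ge(1-6\eta)B\quad\text{for all }z\in\operatorname{supp}G.$$
*The supremum is over all offers, and $C_2$ depends only on $m$ and $n$.*

*Proof.* Let $v_0\in(0,1)$ be chosen later. Consider the finite symmetric game whose actions are the set $Z$ of Lemma 5, the offers $z_H$ and $z_L$, and the offer $o=(-1,M)$. The offer $o$ is admissible, has size 1 and never carries rides. In this auxiliary game it receives a subsidy $v_0$.

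Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951). Let $F$ be one, with payoff $v\ge v_0$. Offers with $y\le-1$ or $\mu<v_0$ earn at most $v_0$, and Lemma 5 covers the rest. Hence
$$\pi(z,F)\le\frac{1+\eta}{1-3\eta}\,v\qquad\text{for every offer }z.\tag{10}$$
If $v>v_0$, then $o$ is not played and we take $G=F$. Assume from now on that $v=v_0$.

*Finding an almost empty scale.* Let $S(t)=F(\|z\|>t)$, and write $S=S_1+S_2+S_3$ according to type. Let $D$ be the smallest size among the rivals' offers. Since $z_H$ and $z_L$ earn at most $v$, Lemma 6 gives
$$\int_0^1S_k(t)^{n-1}dt=\mathbb E[D;\ \text{all rivals have type }k]\le C_0v.$$
By convexity,
$$\int_0^1S(t)^{n-1}dt\le C_1v,\qquad C_1=3^{n-1}C_0.\tag{11}$$
As $S$ is nonincreasing, $S(x)^{n-1}\le C_1v/x$ for all $x\in(0,1)$. Put $L=\log(1/v)$. Because $\int_{\sqrt v}^1dt/t=L/2$, inequality (11) also provides $t\in(\sqrt v,1)$ such that $\tau=S(t)$ satisfies
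$$t\,\tau^{n-1}\le2C_1v/L.\tag{12}$$
Note that $\tau^{n-1}\le C_1\sqrt v$.

*Cutting at that scale.* Let $G$ be $F$ conditioned on $\|z\|\le t$. This removes $o$, so every $z\in\operatorname{supp}G$ has $\pi(z,F)=v$. Put $\nu=1/(n-1)$. By (7), such an offer never earns more than $(m/\varepsilon)\min(t,D)$. The part of its expected profit earned when some rival has size above $t$ is therefore at most
$$\frac m\varepsilon(n-1)\,\tau\int_0^tS(x)^{n-2}dx\le\frac m\varepsilon(n-1)^2(C_1v)^{1-\nu}\,\tau t^\nu\le\frac m\varepsilon(n-1)^2C_1\Big(\frac2L\Big)^{\nu}v,$$
where the last step uses (12).

Choose $v_0$ so that $\log(1/v_0)$ is a sufficiently large multiple of $\eta^{-3(n-1)}$, with the multiple depending only on $m$ and $n$. Then the bound above is at most $\eta v$, and $(1-\tau)^{n-1}\ge1-\eta$.

It follows that $\pi(z,G)\ge(1-\eta)v$ on the support of $G$. For any offer with positive margin, $(1-\tau)^{n-1}\pi(z,G)\le\pi(z,F)$. So by (10),
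$$(1-\eta)v\le B\le\frac{(1+\eta)\,v}{(1-\eta)(1-3\eta)},$$
which gives both claims. ∎

*Proof of Theorem 3.* Put $\gamma=\delta/(3n)$ and apply Lemma 7 with $\eta=\gamma/6$. On the support of $G$, write $\pi(z,G)=(1-\gamma+\gamma x(z))B$ with $x(z)\in[0,1]$. For $\theta\in[0,1/n]$, define
$$\phi(z)=1-\theta x(z),\qquad\delta_\theta=\delta\,(\mathbb E_G\phi)^{n-1}\in[\delta/3,\delta].$$
The continuous function $\theta\delta_\theta/(1-\delta_\theta)$ vanishes at $\theta=0$ and is at least $\gamma/(1-\gamma)$ at $\theta=1/n$. Fix $\theta$ where it equals $\gamma/(1-\gamma)$, and put
$$U=\frac{(1-\delta)(1-\gamma)B}{1-\delta_\theta}.$$

The platforms begin in a cooperative state, in which they draw offers independently from $G$. If all posted offers lie in the support, the next public signal continues cooperation with probability $\prod_i\phi(z_i)$. In every other event they play the competitive profile forever.

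With continuation value $U$ for cooperation, an offer $z$ in the support yields
$$(1-\delta)\big(1-\gamma+\gamma x(z)\big)B+\delta_\theta\big(1-\theta x(z)\big)U=U,$$
since $\theta\delta_\theta U=(1-\delta)\gamma B$. Any other offer yields at most $(1-\delta)B$, and this is at most $U$ because $\delta_\theta\ge\gamma$.

So no one-period deviation is profitable in either state. Stage profits are bounded above, so the strategies form an equilibrium. Its payoff is $U\ge(1-\gamma)B\ge B/2$. ∎

**Remark 2.** Theorem 3 survives any minimum wage $\underline w$ below the competitive wage $M$, with $C$ also depending on $\underline w$. Lemma 5 only raises wages. The offers $z_H$ and $o$ and the competitive profile pay at least $M$. Finally, $z_L$ pays at least $\underline w$ once $\rho$ is reduced, which the proof of Lemma 6 permits.

#### 4.3.4 Nearly Optimal Collusion

We finish by showing that randomization also beats the deterministic threshold when wages are close to the cost of driving.

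**Theorem 4.** *Let $n=2$, $m>0$ and $\varphi\in(0,1)$. For some $\delta<1/2$ there is an equilibrium with total payoff at least $\varphi M$. It does not use the public signal.*

*Proof.* Fix $T=(y^\circ,w)$ with $w>0$ so small that $P=M-y^\circ w>\varphi M$. Write $\pi(z,z')$ for the profit of $z$ against $z'$. Then $\pi(T,T)=P/2$.

*Step 1.* We construct a compact arc of offers $z'$ with positive margins and two properties:

- Facing $T$ and $z'$, the drivers have a unique optimum, and it gives $T$ some rides.
- The profit $\pi(z',T)$ is below $P/2$ at one end of the arc and above $P/2$ at the other.

Take $z'=(y^\circ-b,w')$ with $b>0$ small and $w'>w$. By Lemma 2, an optimum is a split with some weight $\alpha\in[0,1]$ on $z'$. Then $z'$ carries $h(\alpha)=\alpha(y^\circ-\alpha b)(1-b+\alpha b)$ rides, and the income is
$$(y^\circ-\alpha b)w+(w'-w)h(\alpha).$$

If $m<2$, then $h$ is increasing and strictly concave for small $b$. For $\alpha_0\in[1/3,2/3]$, the wage $w'=w+bw/h'(\alpha_0)$ makes $\alpha_0$ the unique optimum. As $b\to0$, we have $\pi(z',T)\to\alpha_0P$. This gives the arc.

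If $m\ge2$, take $w'=w(1+\sigma b^2)/(1-b+\sigma b^2)$ with $0\le\sigma<1/4$. The income becomes $w+b^2(w'-w)(\alpha^2-\alpha^3-\sigma\alpha)$. Its unique maximizer is $\alpha=(1+\sqrt{1-3\sigma})/3\in(1/2,2/3]$. At $\sigma=0$, the profit of $z'$ tends to $2P/3$ as $b\to0$. For fixed $b$, as $\sigma\uparrow1/4$ it tends to
$$\tfrac12(1-b/2)^2(M+b)-\tfrac12w(1+b^2/4)<P/2.$$
This again gives the arc.

*Step 2.* The feasible set depends continuously on the offers. Its graph is closed, and scaling a nonzero feasible vector down makes (2) strict. By the maximum theorem, profits are continuous at every profile where the drivers' optimum is unique.

Let $\beta>0$ be the minimum of $\pi(T,z')$ on the arc. By compactness, $T$ has a neighborhood $\mathcal N$ such that $\pi(z,z')\le\pi(T,z')+\beta/2$ for all $z\in\mathcal N$ and all $z'$ on the arc.

By (3), $\pi(z,T)\le P$ for all $z$. If $\pi(z_k,T)\to P$, then (3) forces the rides on $T$ to vanish, $Q\to y^\circ$ and $V\to y^\circ w$. Hence $z_k\to T$. So there is $\xi>0$ with $\pi(z,T)\le P-\xi$ outside $\mathcal N$.

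*Step 3.* Let $G$ put mass $1-\eta$ on $T$ and mass $\eta$ on $z'$. For small $\eta$, the difference $\pi(z',G)-\pi(T,G)$ changes sign along the arc. Choose $z'$ where it vanishes. The common profit $v$ satisfies
$$2v=(1-\eta)P+2\eta\,\pi(T,z'),$$
whereas
$$B=\sup_z\pi(z,G)\le\max\Big\{(1-\eta)P+\eta\big(\pi(T,z')+\beta/2\big),\ (1-\eta)(P-\xi)+\eta M\Big\}.$$
For small $\eta$ we have $B<2v$ and $2v\ge\varphi M$.

Let both platforms play $G$ until an offer outside its support appears, and the competitive profile afterwards. This is an equilibrium whenever $\delta\ge1-v/B$, and $1-v/B<1/2$. ∎

## 5 Conclusion

For $r_0-g>4\lambda$, we have determined exactly when the platforms can profit.

| Play | Profit is possible |
|---|---|
| One shot, mixed strategies allowed | never |
| Repeated, deterministic offers | if and only if $\delta\ge1-1/n$ |
| Repeated, randomized offers with a public signal | for every $\delta\in(0,1)$ |

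In these markets profit does require the prospect of future play, as Koirala and Laine argue. That conclusion cannot be improved to any positive lower bound on patience, however many platforms compete.

Two questions remain open. We do not know whether randomized collusion has a positive threshold when $r_0-g\le4\lambda$. We also do not know the largest profit sustainable at small $\delta$, and we do not claim that the very small guarantee in Theorem 3 is tight.

### 5.1 Managerial Implication

The usual test compares the platforms' patience with $1-1/n$. In this model the test is exact for predictable offers, but it can miss collusion when fares and wages are randomized. In the markets of Theorem 3, neither additional platforms nor a wage floor below the competitive level eliminates every collusive equilibrium, although either may limit its profit. These conclusions concern the model only and are not evidence about any actual firm.
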